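# THE PRICE OF PRIVATE PRIORS IN COALITIONAL PERSONALIZED FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coalitional personalized federated learning (CPFL) groups agents by their prior means, which the server is assumed to know. We determine what is lost when the server knows only the population from which these priors are drawn. We keep the rest of the model: mean estimation, coalitions fixed before sampling, plain averaging within coalitions, and no payments. The worst-case price is a logarithmic factor in data. With equal sample sizes, a protocol that may add noise to the models needs $O(K\log K)$ strategic agents to match, up to a constant, the excess error of an informed planner with $K$ agents. Conversely, for a population in dimension $O(\log^3K)$, every equilibrium of every protocol, randomized or not, needs $\Omega(K\log K)$ agents. With only $K$ agents it loses a factor $\Omega(\log^{2/3}K)$. For non-atomic agents on the line we also find the exact asymptotics of the best Nash stable structure. For Gaussian, Laplace and logistic populations, its excess error is $(\frac13+o(1))(\frac23\ln K)^{2/3}$ times the optimum.

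## 1 INTRODUCTION

Federated learning lets clients reduce their estimation variance by averaging their models. When clients differ, averaging also creates bias, so it is natural to train one model for each group of similar clients. Donahue & Kleinberg (2021a;b) studied the choice of groups as a hedonic game among agents with a common prior. The CPFL paper (Anonymous, n.d.) gives each agent her own prior mean. It identifies optimal coalition structures with regularized clustering and quantization, and proposes the algorithms BISCAN and SPREAD for stability on the line.

Both parts of that theory use knowledge of the priors. The server needs them to cluster the agents, and a coalition needs them to veto a harmful entrant. In a federated system, however, the prior is the agent's own information. If she prefers another coalition, she can report the prior of one of its members. This raises a basic question: **can self-interested agents with private priors be organized almost as well as an informed planner would organize them?**

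We show that in general they cannot. Coalitions are larger where the population is denser, so agents want to move toward dense regions. The incentive at any one boundary is small. Removing it at every boundary has a cost that accumulates over all scales of the density.

**Contributions.** We measure error above the unavoidable variance term. Coalitions are formed before sampling, they use plain averaging, and there are no payments.

- **A lower bound for all protocols.** For a population in dimension $O(\log^3K)$, every equilibrium of every protocol loses a factor $\Omega(\log^{2/3}K)$, with atomic or non-atomic agents (Theorem 3.1). Recovering this loss takes $\Omega(\log K)$ times more data.
- **A matching upper bound on data.** With atomic agents of equal sample size, a logarithmic factor suffices to come within a constant of the optimum, for every population with finite variance. The protocol adds noise to the models (Theorem 3.5). With non-atomic agents and a finite moment of order $p>2$, a Nash stable structure does this with no noise and no constant loss (Theorem 4.1).
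- **The exact price on the line.** For a class of non-atomic log-concave populations that includes the Gaussian, the best Nash stable structure loses a factor $(\frac13+o(1))(\frac23\ln K)^{2/3}$ (Theorem 4.2).

### 1.1 Related Work

**Hedonic Games and Cost Sharing.** The trade-off between size and heterogeneity also drives models of jurisdiction formation (Alesina & Spolaore, 1997). Bogomolnaia et al. (2007) compare admission by consent with free mobility for a uniform population on an interval. Our upper bounds adapt the potential of Rosenthal (1973) and its use by Anshelevich et al. (2008) to obtain a logarithmic price of stability. The closest comparison is Hansen & Telelis (2008), who prove a *constant* price of stability for unweighted metric facility location. Their facilities have fixed locations, whereas a federated model moves with its coalition.

**Incentives in Federated Learning.** With a common prior, Donahue & Kleinberg (2021b) bound the price of anarchy by 9. Hasan (2026) obtains Nash stable clusters through monetary transfers under complete information. Capitaine et al. (2024) study participation when data quality is private, and Chakarov et al. (2024) study manipulated updates. Chen et al. (2023) use noise in place of money when all agents estimate the same mean, and we borrow that device.

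**Mechanism Design.** Our lower bound starts from the envelope and integration-by-parts method of Myerson (1981). Hartline & Roughgarden (2008) found a logarithmic welfare gap in auctions where payments are wasted. In our setting the obstruction comes from a different constraint: each model is the mean of the agents who receive it.

## 2 PRIVATE PRIORS: PROBLEM FORMULATION AND PRELIMINARIES

**Notation.** We write $H_K=\sum_{j\le K}1/j$ and $\ln_+=\max(\ln,0)$. All maps are assumed measurable.

### 2.1 Agents and Coalitions

A *population* is a probability measure $\mu$ on $\mathbb R^d$ with finite variance. We use both regimes of the CPFL paper.

**Atomic agents.** There are $K$ agents with equal sample sizes. Their prior means are drawn independently from $\mu$. A coalition $C$ is a set of agents, and $|C|$ is its cardinality.

**Non-atomic agents.** A continuum of agents, distributed according to $\mu$, holds $K$ samples in total. A coalition is a set $C\subseteq\mathbb R^d$ of positive measure, and $|C|=K\mu(C)$.

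A coalition structure is a finite or countable partition into coalitions. Let $x_C$ be the average prior mean in $C$. By equations (4) and (7) of the CPFL paper, a member with prior mean $x$ has expected squared error $\|x-x_C\|^2+T/|C|+V$, for constants $T$ and $V$. We assume $T>0$, since otherwise training alone is best. We subtract $V$, which no coalition can affect, and rescale so that $T=1$. The *excess error* is then

$$e_x(C)=\|x-x_C\|^2+\frac1{|C|}.\tag{1}$$

The *social error* is the average excess error over all agents. We write $\mathrm{OPT}(K)$ for its minimum over coalition structures. In the atomic regime, the minimum is taken after the priors are seen, and $\mathrm{OPT}(K)$ is its expectation.

### 2.2 Solution Concepts

The server knows $\mu$ and $K$. Each agent also knows her own prior mean.

**Definition 2.1 (Protocol, atomic regime).** *Each agent chooses an action from an arbitrary set. The server maps the actions, possibly at random, to a coalition structure and numbers $\nu_k\ge0$. Samples are then drawn, and agent $k$ receives her coalition's model with independent centered noise that adds $\nu_k$ to (1). We write $\mathrm{EQ}(K)$ for the infimum of the expected social error over all protocols and all their Bayes–Nash equilibria.*

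An action can be a plan for a multi-round interaction. The definition therefore covers votes, requests to move, and any clustering algorithm run on reported priors.

**Definition 2.2 (Protocol, non-atomic regime).** *The server draws a random coalition structure and noise levels $\nu(y)\ge0$. An agent reporting $y$ joins the coalition containing $y$, and $\nu(y)$ is added to her error. The protocol is truthful if no $x$ lowers her expected error by reporting $y$, for $x,y$ in the support of $\mu$. Here $\mathrm{EQ}(K)$ is the infimum over truthful protocols.*

**Definition 2.3 (Nash Stability).** *A non-atomic coalition structure is Nash stable if every $x$ belongs to a coalition of the structure that minimizes $e_x$. We write $\mathrm{NS}(K)$ for the infimum of the social error over these structures.*

Nash stability is individual stability without the veto. A Nash stable structure is a truthful protocol with no lottery and no noise, so $\mathrm{OPT}\le\mathrm{EQ}\le\mathrm{NS}$.

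## 3 OPTIMALITY AND INCENTIVES WITH ATOMIC AGENTS

All proofs for Sections 3–5 are in the Appendix.

### 3.1 Lower Bound Analysis

**Theorem 3.1.** *For every integer $\Lambda\ge2$ there is a population in the unit ball of $\mathbb R^{2\Lambda^3+3}$ such that, in both regimes and for all $K\ge e^{6\Lambda}$,*

$$\mathrm{OPT}(K)\le6K^{-2/3}\qquad\text{and}\qquad\mathrm{EQ}(K)\ge\frac1{2000}\Big(\frac\Lambda K\Big)^{2/3}.$$

To define the population, put $r=\Lambda^3+1$. Draw a parameter $t\in[0,\Lambda]$ with density

$$f(t)=\frac{3e^{-3t}}{1-e^{-3\Lambda}}\in[3e^{-3t},4e^{-3t}].$$

The prior mean is the vector $\gamma(t)$ with coordinates

$$\gamma_j(t)=\frac\Lambda{\sqrt{2r}}\binom{2r}j^{1/2}\cos^j(t/\Lambda)\sin^{2r-j}(t/\Lambda),\qquad0\le j\le2r.$$

Each agent's prior is thus concentrated on a band of features, and some bands are much more common than others. By the binomial theorem,

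$$\|\gamma(t)-\gamma(s)\|^2=D(t-s),\qquad D(u)=\frac{\Lambda^2}r\big(1-\cos^{2r}(u/\Lambda)\big).$$

**Lemma 3.2.** *Let $q=1-1/\Lambda$. For $0\le u\le\Lambda$:*

*(a) $\frac12\min\{u^2,\frac1{2\Lambda}\}\le D(u)\le u^2$;*

*(b) $0\le(e^{qu}-1)D'(u)\le2D(u)$.*

Part (b) is where the dimension is used. A randomized protocol could try to correct incentives by occasionally grouping distant agents. On this curve, a distant partner adds bias but has almost no effect on the incentive to misreport slightly.

### 3.2 Upper Bound Analysis and MENU

The protocol MENU posts labels $0,1,\dots,k$. Label $0$ means training alone, and agents who choose the same positive label form a coalition.

An *assignment* is a tuple of functions $h_i\ge0$ with $\sum_ih_i=1$. Its masses, centroids and total biases are

$$N_i=\int h_i\,d\mu,\qquad c_i=\frac1{N_i}\int xh_i\,d\mu,\qquad W_i=\int\|x-c_i\|^2h_i\,d\mu,$$

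with $W_i=0$ if $N_i=0$. For $m\sim\mathrm{Bin}(K-1,N)$, define

$$\alpha(N)=\mathbb E\frac{m^2}{(m+1)^2},\qquad\beta(N)=\mathbb E\frac m{(m+1)^2},\qquad v(N)=\mathbb E\frac1{m+1}.$$

> **Algorithm 1: MENU**
>
> **Input:** $\mu$, $K$ and a number of labels $k$.
>
> 1. Choose an assignment $h$ minimizing $\Phi(h)=N_0+\sum_{i\ge1}\big[\alpha(N_i)W_i+\int_0^{N_i}v\big]$.
> 2. Delete the positive labels of mass zero.
> 3. Give each remaining label $i\ge1$ the noise level $\nu_i=\big(\alpha'(N_i)-\beta(N_i)/N_i\big)W_i$.
> 4. Let every agent choose a label.

The noise makes an agent's expected error equal to her marginal contribution to $\Phi$. To state the guarantee, put

$$Q(\varepsilon)=\inf_{Z\subset\mathbb R^d\text{ finite}}\Big[\int\min\{1,\mathrm{dist}(x,Z)^2\}\,d\mu+\varepsilon\,\#Z\Big].$$

**Lemma 3.3.** *MENU is well defined, and choosing labels according to $h$ is a Bayes–Nash equilibrium with social error at most $2\Phi(h)$. Consequently $\mathrm{EQ}(K)\le2Q(H_K/K)$.*

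The next lemma compares centers fixed in advance with a planner who sees the realized priors.

**Lemma 3.4.** *In the atomic regime, $Q(1/K)\le200\,\mathrm{OPT}(K)$.*

**Theorem 3.5.** *In the atomic regime, for every population in every dimension,*

$$\mathrm{EQ}(K)\le400\,\mathrm{OPT}(K_0)\qquad\text{whenever }K/H_K\ge K_0.$$

*Also, $\mathrm{EQ}(K)\le400H_K\,\mathrm{OPT}(K)$.*

Since label $0$ is always available, no agent expects to lose by taking part. Combining the two theorems gives our main conclusion.

**Corollary 3.6.** *Fix $A\ge400$. In the atomic regime, the least $K\ge K_0$ such that $\mathrm{EQ}(K)\le A\cdot\mathrm{OPT}(K_0)$ for all populations in all dimensions is $\Theta(K_0\log K_0)$.*

## 4 OPTIMALITY AND STABILITY WITH NON-ATOMIC AGENTS

### 4.1 Nash Stability in Every Dimension

In the non-atomic regime, both the noise and the constant 400 can be removed.

**Theorem 4.1.** *Let $p>2$, and suppose $\sigma^p=\int\|x-\bar x\|^pd\mu<\infty$, where $\bar x$ is the population mean. There is a Nash stable structure with social error at most*

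$$\mathrm{OPT}(K/\lambda),\qquad\text{where }\lambda=1+\frac p{p-2}\ln(16+16K\sigma^2).$$

For populations in the unit ball, $\lambda=O(\log K)$ in every dimension. By Theorem 3.1, lotteries and noise cannot improve this order in the worst case.

### 4.2 Exact Analysis on the Line

For Nash stable structures, the logarithm is needed even in the most familiar one-dimensional examples.

**Theorem 4.2.** *Let $\mu$ have density $f=e^{-g}$, where $g:\mathbb R\to\mathbb R$ is convex and $|g'|$ grows at most polynomially. Put $I=\int f^{1/3}$. As $K\to\infty$,*

$$\mathrm{OPT}(K)\sim\frac I4\Big(\frac6K\Big)^{2/3},\qquad\mathrm{NS}(K)\sim\frac I3\Big(\frac{\ln K}{2K}\Big)^{2/3}.$$

*In particular, $\mathrm{NS}(K)/\mathrm{OPT}(K)\sim\frac13\big(\frac23\ln K\big)^{2/3}$.*

The limiting ratio does not depend on the density. The proof follows the quantity $f(x)\phi(x)^{3/2}$, where $\phi(x)$ is the error of an agent on a coalition boundary. Moving inward from the tail, this quantity gains at least about $1/(2K)$ whenever the density grows by a factor $e$. There are about $\ln K$ such factors between the tail and the bulk.

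## 5 DISCUSSIONS ON APPROXIMATE STABILITY AND PAYMENTS

Our lower bounds concern exact incentives. If agents ignore small gains, the data overhead can be bounded in terms of their tolerance.

**Proposition 5.1.** *In the non-atomic regime, for every population and $0<\delta\le1$, there is a structure with social error at most $\mathrm{OPT}(\delta K/4)$ in which no agent can reduce her excess error by more than a factor $1+\delta$ by switching coalitions.*

The absence of payments also matters. An optimal non-atomic structure assigns each agent to the nearest centroid. If the server reimburses the term $1/|C|$ and finances this by a uniform fee, nobody wants to switch.

## 6 CONCLUSION

In the CPFL model without payments, private priors cost a logarithmic factor in data in the worst case. For non-atomic Nash stable structures, this cost already arises for a Gaussian population on the line.

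Three questions remain. At equal amounts of data, our bounds place the worst-case atomic error ratio between orders $\log^{2/3}K$ and $\log K$. We do not determine whether lotteries avoid the loss in fixed dimension. Finally, our upper bounds use global minimizers of potentials, and we do not give polynomial-time algorithms.

## REFERENCES

A. Alesina and E. Spolaore. On the number and size of nations. *Quarterly Journal of Economics*, 1997.

Anonymous. Coalitional personalized federated learning: A hedonic game perspective. Manuscript under review, n.d.

E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, and T. Roughgarden. The price of stability for network design with fair cost allocation. *SIAM Journal on Computing*, 2008.

A. Bogomolnaia, M. Le Breton, A. Savvateev, and S. Weber. Stability under unanimous consent, free mobility and core. *International Journal of Game Theory*, 2007.

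A. Capitaine, E. Boursier, A. Scheid, E. Moulines, M. I. Jordan, E.-M. El-Mhamdi, and A. Durmus. Unravelling in collaborative learning. arXiv:2407.14332, 2024.

D. Chakarov, N. Tsoy, K. Minchev, and N. Konstantinov. Incentivizing truthful collaboration in heterogeneous federated learning. arXiv:2412.00980, 2024.

Y. Chen, X. Zhu, and K. Kandasamy. Mechanism design for collaborative normal mean estimation. arXiv:2306.06351, 2023.

K. Donahue and J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. *AAAI*, 2021a.

K. Donahue and J. Kleinberg. Optimality and stability in federated learning: A game-theoretic approach. *NeurIPS*, 2021b.

S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

T. D. Hansen and O. Telelis. On pure and (approximate) strong equilibria of facility location games. *WINE*, 2008.

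J. Hartline and T. Roughgarden. Optimal mechanism design and money burning. *STOC*, 2008.

C. Hasan. Stable and budget-feasible coalition formation for clustered federated learning: A hedonic potential-game approach. arXiv:2607.26788, 2026.

R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 2003.

R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

R. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 1973.

## APPENDIX

### A.1 Proofs for the Lower Bound

**Proof of Lemma 3.2.** Put $z=u/\Lambda\in[0,1]$. Part (a) follows from

$$1-rz^2\le\cos^{2r}z\le e^{-rz^2},\qquad1-e^{-y}\ge\tfrac12\min\{y,1\},\qquad\Lambda^2/r\ge1/(2\Lambda).$$

For (b), let $u>0$ and $\tau=\tan z\ge z$. Then $D'(u)=2\Lambda\tau\cos^{2r}z>0$, and $1+\tau^2=\cos^{-2}z\ge e^{z^2}$. By the AM–GM inequality,

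$$\frac{D(u)}{D'(u)}=\frac{\Lambda\tau}2\cdot\frac1r\sum_{j=0}^{r-1}(1+\tau^2)^j\ge\frac u2e^{(r-1)z^2/2}=\frac u2e^{\Lambda u^2/2}.$$

Since $e^{qu}-1\le que^u$ and $u-\Lambda u^2/2\le1/(2\Lambda)$, we get $(e^{qu}-1)D'(u)\le2qe^{1/(2\Lambda)}D(u)\le2D(u)$. □

**Proof of Theorem 3.1.** The population lies in the unit ball because $\|\gamma(t)\|^2=\Lambda^2/(2r)$.

*The optimum.* For $0\le j<\Lambda$, split $[j,j+1]$ into $\lceil K^{1/3}e^{-j}\rceil\le2K^{1/3}e^{-j}$ equal intervals. Use these intervals as coalitions. An agent falls in $[j,j+1]$ with probability at most $\frac43e^{-3j}$, and her squared bias is then at most $K^{-2/3}e^{2j}$. The variance terms of each coalition add $1/K$ to the social error. Hence

$$\mathrm{OPT}(K)\le\big(\tfrac43+2\big)K^{-2/3}\sum_{j\ge0}e^{-j}\le6K^{-2/3}.$$

*Setup for the lower bound.* Fix an equilibrium with finite social error. Run it, pick a uniformly random agent, and let $t$ be her parameter and $C$ her coalition. Let $s$ be the parameter of a uniformly random member of $C$, possibly the same agent. In the non-atomic regime, both choices are made according to $\mu$.

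Then $t$ has density $f$. Given the outcome and $C$, the variables $t$ and $s$ are independent and identically distributed. Let $U(t)$ be the chosen agent's expected error given $t$, so that the social error is $\mathbb EU(t)$. Define

$$w(t)=e^{qt},\qquad B=\mathbb E\big[\min\{w(t),w(s)\}\,D(t-s)\big].$$

Put $\theta=1-1/|C|$ in the atomic regime and $\theta=1$ in the non-atomic regime.

*Step 1: the envelope identity.* Fix an agent and her action. The joint law of her partners and her noise level does not depend on her true parameter $t$. Her own weight in $x_C$ is $1-\theta$. So the derivative of her realized error with respect to $t$ is

$$2\theta\langle\gamma'(t),\gamma(t)-x_C\rangle=\theta\,\mathbb E_s\,D'(t-s).$$

These derivatives are uniformly bounded. Her best-response error is an infimum over actions, so it is Lipschitz in $t$. At an interior point where it is differentiable, its derivative equals that of any action attaining the infimum. Averaging over agents, $U$ is Lipschitz and

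$$U'(t)=\mathbb E[\theta D'(t-s)\mid t]\qquad\text{for almost every }t.$$

The function $D'$ is odd. Exchanging $t$ and $s$ and applying Lemma 3.2(b) gives

$$\mathbb E[(w(t)-1)U'(t)]=\tfrac12\mathbb E\big[\theta(w(t)-w(s))D'(t-s)\big]\le B.$$

Now integrate the left side by parts, using $f'=-3f$. The boundary term vanishes at $0$ and is nonnegative at $\Lambda$. So the left side is at least $(3-q)\mathbb E[wU]-3\mathbb EU$, and

$$3\,\mathbb EU\ge(2+1/\Lambda)\,\mathbb E[wU]-B.\tag{2}$$

*Step 2: cancellation.* Condition on the outcome and $C$. If a set $L$ of parameters has conditional probability $\pi>0$, then

$$\mathbb E\big[1_L(t)\|\gamma(t)-x_C\|^2\big]\ge\pi\operatorname{Var}(\gamma(t)\mid t\in L)=\frac1{2\pi}\mathbb E\big[1_L(t)1_L(s)D(t-s)\big].$$

Use $\pi\le1$, take $L=\{w>y\}$, and integrate over $y>0$. After removing the conditioning, we obtain

$$\mathbb E[wU]\ge B/2+\mathbb E\big[w(t)/|C|\big].$$

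Substituting in (2) gives

$$3\,\mathbb EU\ge\frac B{2\Lambda}+2\,\mathbb E\frac{w(t)}{|C|}.\tag{3}$$

*Step 3: every scale contributes.* Let $\ell=\ell(t)=(\Lambda/K)^{1/3}e^t$. Since $K\ge e^{6\Lambda}$,

$$w(t)\ell^2\le\Lambda^{2/3}e^{-\Lambda}\le\frac1{2\Lambda}.$$

We claim that $|t-s|>\ell$ implies

$$\min\{w(t),w(s)\}\,D(t-s)\ge\frac{w(t)\ell^2}{2e}.$$

If $|t-s|\le1$, the minimum is at least $w(t)/e$, and $D\ge\ell^2/2$ by Lemma 3.2(a). Otherwise the minimum is at least $1$, and $D\ge1/(4\Lambda)\ge w(t)\ell^2/2$. This proves the claim.

Let $M$ be the size of the set of all agents with parameter within $\ell$ of $t$, measured in the same way as $|C|$. By (3) and the claim,

$$3\,\mathbb EU\ge\mathbb E\Big[w(t)\Big(\frac{\ell^2}{4e\Lambda}\Big(1-\frac M{|C|}\Big)_++\frac2{|C|}\Big)\Big]\ge\mathbb E\Big[w(t)\min\Big\{\frac{\ell^2}{8e\Lambda},\frac1M\Big\}\Big].$$

The last step separates the cases $|C|\ge2M$ and $|C|<2M$. Since $\ell\le1$ and $Ke^{-3t}=\Lambda/\ell^3$,

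$$\mathbb E[M\mid t]\le1+8e^3K\ell e^{-3t}\le170\Lambda/\ell^2.$$

By Markov's inequality, $M\le340\Lambda/\ell^2$ with conditional probability at least $1/2$. Finally, $w(t)\ge e^{t-1}$, so

$$3\,\mathbb EU\ge\frac1{680\Lambda}\int_0^\Lambda f\,w\,\ell^2\,dt\ge\frac3{680e}\Big(\frac\Lambda K\Big)^{2/3}.$$

As $680e<2000$, the proof is complete. □

### A.2 Proofs for MENU

**Proof of Lemma 3.3.** Assignments form a weak-* compact subset of $L^\infty(\mu)^{k+1}$. The moments of each $h_i\mu$ of order at most two are continuous on this set. So is $W_i$, including at $N_i=0$, because $0\le W_i\le\int\|x\|^2h_i\,d\mu$. Hence $\Phi$ has a minimizer.

Put $\theta_m=m/(m+1)$. Differentiating the binomial expectation gives

$$N\alpha'(N)=\mathbb E\big[m(\theta_m^2-\theta_{m-1}^2)\big],$$

where the term $m=0$ is zero. For $m\ge1$, the expression in brackets equals $(\theta_m+\theta_{m-1})/(m+1)$, which lies between $m/(m+1)^2$ and $\theta_m^2$. Therefore

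$$\beta(N)\le N\alpha'(N)\le\alpha(N).\tag{4}$$

In particular, $\nu_i\ge0$.

Suppose the other agents follow $h$. An agent $x$ who chooses $i\ge1$ has $m\sim\mathrm{Bin}(K-1,N_i)$ partners. Their priors are independent, with mean $c_i$ and variance $W_i/N_i$. Her expected error is therefore

$$\begin{aligned}u_i(x)&=\alpha(N_i)\|x-c_i\|^2+\beta(N_i)W_i/N_i+v(N_i)+\nu_i\\&=\alpha(N_i)\|x-c_i\|^2+\alpha'(N_i)W_i+v(N_i).\end{aligned}$$

Label $0$ gives $u_0(x)=1$.

Let $h'$ be any assignment to the retained labels. The derivative of $\Phi$ at $h$ in direction $h'-h$ is $\sum_i\int u_i(h_i'-h_i)\,d\mu$, and it is nonnegative by minimality. So, after a change on a null set, $h$ uses only labels that minimize $u_i(x)$. It is thus an equilibrium.

Its social error is

$$N_0+\sum_{i\ge1}\big[(\alpha(N_i)+N_i\alpha'(N_i))W_i+N_iv(N_i)\big]\le2\Phi(h),$$

by (4) and because $v$ is nonincreasing.

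Given a finite set $Z$, use one label for each of its points. Send $x$ to its nearest point if that point is within distance $1$, and to label $0$ otherwise. We have $\alpha\le1$ and $\int_0^1v=H_K/K$. So this assignment has potential at most $\int\min\{1,\mathrm{dist}(x,Z)^2\}\,d\mu+\#Z\cdot H_K/K$. Taking the infimum over $Z$ finishes the proof. □

**Proof of Lemma 3.4.** We select disjoint balls greedily, in the manner of Mettu & Plaxton (2003).

Choose uniformly among the optimal structures for the realized priors, and let $C$ be the coalition of agent $1$. Put

$$Y=\frac1{|C|}\Big(1+\sum_{j\in C}\|x_j-x_1\|^2\Big),\qquad u(x)=\mathbb E[Y\mid x_1=x]\ge1/K.$$

The mean squared pairwise distance in a coalition is twice its variance. By symmetry among agents, $\int u\,d\mu\le2\,\mathrm{OPT}(K)$.

Call $x$ *good* if $u(x)\le1/16$, and let $B_x$ be the closed ball of radius $2\sqrt{u(x)}$ about $x$. Given $x_1=x$, we have $Y\le2u(x)$ with probability at least $1/2$. In that event $|C|\ge1/(2u(x))$, and at least half of $C$ lies in $B_x$. Thus $1+K\mu(B_x)\ge1/(8u(x))$. For good $x$, this gives

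$$K\mu(B_x)\ge\frac1{16u(x)}\ge1.\tag{5}$$

Start with $Z=\emptyset$. Call a good point $x$ *uncovered* if $\mathrm{dist}(x,Z)>6\sqrt{u(x)}$. While uncovered points exist, add one to $Z$ whose value of $u$ is at most four times the infimum over uncovered points.

If $z'$ is added after $z$, then $u(z)\le4u(z')$, and so

$$\|z-z'\|>6\sqrt{u(z')}\ge2\sqrt{u(z)}+2\sqrt{u(z')}.$$

The selected balls are therefore disjoint, and the process stops by (5).

Moreover, $u\ge u(z)/4$ on each selected ball $B_z$. A point of $B_z$ violating this would be good and already covered when $z$ was selected. That would put $z$ within $5\sqrt{u(z)}$ of an earlier center, a contradiction.

By (5), $\int_{B_z}u\,d\mu\ge1/(64K)$, so $\#Z/K\le64\int u\,d\mu$. At termination, $\min\{1,\mathrm{dist}(x,Z)^2\}\le36u(x)$ for every $x$, good or not. Hence $Q(1/K)\le100\int u\,d\mu\le200\,\mathrm{OPT}(K)$. □

**Proof of Theorem 3.5 and Corollary 3.6.** The function $Q$ is nondecreasing, and $Q(H_K/K)\le H_KQ(1/K)$. So Lemmas 3.3 and 3.4 give the theorem, and with it the upper bound in the corollary.

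For the lower bound, let $K_0\ge e^{12}$ and apply Theorem 3.1 with $\Lambda=\lfloor\frac16\ln K_0\rfloor$. If $K\ge K_0$ and $\mathrm{EQ}(K)\le A\cdot\mathrm{OPT}(K_0)$, then $K\ge\Lambda K_0/(12000A)^{3/2}$. □

### A.3 Proof of Theorem 4.1

Assume $\bar x=0$. Put $\varepsilon=1/K$ and $N_*=(16+16K\sigma^2)^{-p/(p-2)}\le1/16$. For assignments with no label $0$, define

$$\Psi(h)=\sum_{i:N_i>0}\big[W_i+\varepsilon+\varepsilon\ln_+(N_i/N_*)\big].\tag{6}$$

Each nonempty label costs at least $\varepsilon$. Comparison with the grand coalition lets us restrict to $k$ nonempty labels with

$$\varepsilon(k-1)\le\sigma^2+\varepsilon\ln(1/N_*).$$

The function $\Psi$ is lower semicontinuous, so it has a minimizer $h$ by the compactness used in Lemma 3.3. Delete the empty labels.

*Every mass exceeds $N_*$.* Suppose $N_i\le N_*$. Merge $i$ into a label $j\ne i$ chosen with probability $N_j/(1-N_i)$. This saves the fixed cost $\varepsilon$.

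The total bias increases by at most $N_i\|c_i-c_j\|^2$. Since $\sum_jN_jc_j=0$, the expected increase is at most

$$2N_i(\|c_i\|^2+\sigma^2)\le4\sigma^2N_*^{1-2/p},$$

by Hölder's inequality. The logarithmic term increases by at most $\varepsilon N_i/N_j$, whose expectation is at most $2N_*\varepsilon(k-1)$. The two expected increases sum to at most

$$6\sigma^2N_*^{1-2/p}+2\varepsilon N_*\ln(1/N_*)\le\Big(\frac6{16}+\frac{2\ln16}{16}\Big)\varepsilon<\varepsilon.$$

This contradicts minimality.

*Stability.* It follows that $\Psi$ is differentiable at $h$, with marginal costs $\|x-c_i\|^2+\varepsilon/N_i$. As in Lemma 3.3, $h$ almost everywhere uses only labels of least marginal cost.

Let $h'$ send each $x$ to the first such label, and put $h^\tau=h+\tau(h'-h)$. The linear term in $\tau$ vanishes, so for small $\tau>0$,

$$\Psi(h^\tau)-\Psi(h)=-\sum_iN_i^\tau\|c_i^\tau-c_i\|^2+\varepsilon\sum_i\Big(\ln\frac{N_i^\tau}{N_i}-\frac{N_i^\tau}{N_i}+1\Big).$$

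This is negative unless all masses and centroids are unchanged. Masses and first moments are linear in $\tau$, so $h'$ has the same masses and centroids as $h$. Thus $h'$ is a Nash stable coalition structure that also minimizes $\Psi$.

Its social error is at most $\Psi(h')$. For any structure, (6) is at most $\sum_i(W_i+\lambda\varepsilon)$, which is that structure's social error with $K/\lambda$ samples. □

### A.4 Proof of Theorem 4.2

Put $\varepsilon=1/K$ and $L=\ln K$, and translate so that $0$ is a mode. The function $g$ grows at least linearly, so all moments of $\mu$ are finite.

We use the following quantization theorem (Graf & Luschgy, 2000, Theorem 6.2). For a density $f$ on $\mathbb R$ with a finite moment of order greater than two, the least mean squared error with $k$ centers is $(1+o(1))I^3/(12k^2)$. Adding $\varepsilon k$ and minimizing over $k$ gives the formula for $\mathrm{OPT}$.

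**Cells.** In a Nash stable structure, the error $\phi(x)$ of agent $x$ is the lower envelope of the parabolas $e_x(C)$. It is locally bounded. Hence on a bounded set only coalitions with mass bounded below can attain it, and there are finitely many of these.

So $\phi$ is continuous, and the line splits into a locally finite family of intervals, which we call *cells*. On each cell, $\phi(x)=(x-c)^2+\rho$. Up to a null set, a cell is the union of the coalitions with this parabola. Therefore $c$ is the centroid of the cell, and

$$\rho\,\mu(\text{cell})\ge\varepsilon.\tag{7}$$

Fix $J=[-R,R]$. If the social error tends to zero, the cells meeting $J$ have lengths tending uniformly to zero, because $f$ is bounded below near $J$.

**Lower bound.** It suffices to consider Nash stable structures whose social error tends to zero. Fix $\kappa\in(0,1/4)$ and put $P=f\phi^{3/2}$. We claim that, uniformly over cell endpoints $x_0\in J$,

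$$P(x_0)\ge(1-4\kappa-o(1))\,\varepsilon L/2.\tag{8}$$

By reflection, assume $x_0\ge0$. Let $\eta=\varepsilon^\kappa$, and choose $X>0$ with $f(X)=\varepsilon^{1-4\kappa}$. Then $X=O(L)$, and $|g'|\le G=L^{O(1)}$ on $[0,X+1]$.

Consider a cell $[a,b]\subseteq[0,X+1]$ of length $\ell\le\eta$. Put

$$\Delta=g(b)-g(a)\in[0,G\ell],\qquad\zeta=\ell\big(g'(b^-)-g'(a^+)\big)+G^2\ell^2,\qquad s=\frac\rho{\ell^2/4+\rho}.$$

On this cell, $f(x)$ is proportional to $1-\Delta(x-\frac{a+b}2)/\ell+O(\zeta)$. Consequently

$$c=\frac{a+b}2-\frac\ell{12}(\Delta+O(\zeta)),\qquad\phi(b)-\phi(a)=\frac{\ell^2}6(\Delta+O(\zeta)).$$

Both $\phi(a)$ and $\phi(b)$ equal $(1+O(G\ell))(\ell^2/4+\rho)$. Hence

$$\ln\frac{\phi(b)}{\phi(a)}=\frac23(1-s)\Delta+O(\zeta),\qquad\ln\frac{P(a)}{P(b)}=s\Delta+O(\zeta).$$

By (7), $sP(b)=(1+o(1))\rho f(b)\sqrt{\ell^2/4+\rho}\ge(1-o(1))\varepsilon/2$. Using $e^{s\Delta}\ge1+s\Delta$, we obtain

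$$P(a)\ge e^{-O(\zeta)}\big[P(b)+(1-o(1))\,\varepsilon\Delta/2\big].\tag{9}$$

Follow the successive endpoints $x_0<x_1<\cdots$. Stop at the first $x_m$ such that either $x_m\ge X$ or the next cell is longer than $\eta$. By convexity of $g$, the values of $\zeta$ on the cells traversed sum to at most $\eta(2G+G^2(X+1))=o(1)$. Iterating (9) gives

$$P(x_0)\ge(1-o(1))\Big[P(x_m)+\frac\varepsilon2\big(g(x_m)-g(x_0)\big)\Big].$$

If $x_m\ge X$, this proves (8). Otherwise the next cell contains $[x_m,x_m+\eta]$, on which $f$ is constant up to a factor $1+o(1)$. The centroid of that cell is then at least $x_m+\eta/3$. So $P(x_m)\ge f(X)\eta^3/27=\varepsilon^{1-\kappa}/27$, which also proves (8).

On a cell of length $\ell$ inside $J$, the $\mu$-average of $\phi$ is $(1+o(1))(\ell^2/12+\rho)$. This is at least $\frac13-o(1)$ times its value at either endpoint. By (8), the social error is at least

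$$\big(\tfrac13-o(1)\big)\big((1-4\kappa)\varepsilon L/2\big)^{2/3}\int_Jf^{1/3}.$$

Letting $\kappa\to0$ and $R\to\infty$ proves the lower bound.

**Upper bound.** Take the Nash stable minimizer of (6), letting $p\to\infty$ slowly enough that $N_*=\varepsilon^{1+o(1)}$. Its coalitions are intervals. Put

$$\varepsilon'=\tfrac23L\varepsilon,\qquad k_*=I(6\varepsilon')^{-1/3},\qquad\text{so that}\quad\frac{I^3}{12k_*^2}=\frac{\varepsilon'k_*}2.$$

For any structure with $k$ coalitions, Jensen's inequality gives $\sum_i\ln_+(N_i/N_*)\le k\ln(1+1/(kN_*))$. Comparing with an optimal quantizer with $\lceil k_*\rceil$ centers, the minimizer therefore satisfies

$$\Psi\le(\tfrac32+o(1))\,\varepsilon'k_*.$$

In particular, it has $k\le\Psi/\varepsilon\le\varepsilon^{-1/3+o(1)}$ coalitions.

Call a coalition *large* if its mass is at least $1/(kL)$, and let $yk_*$ be the number of large coalitions. Each contributes at least $(1-o(1))\varepsilon'$ to the logarithmic part of (6). The social error $E$ thus satisfies

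$$E+(1-o(1))\,y\,\varepsilon'k_*\le(\tfrac32+o(1))\,\varepsilon'k_*.\tag{10}$$

The other coalitions have total mass at most $1/L$. So the large coalitions inside $J$ cover all but $o(1)$ of $J$. If they have lengths $\ell_i$ and centroids $c_i$, Hölder's inequality gives

$$E\ge(1-o(1))\sum_i\frac{f(c_i)\ell_i^3}{12}\ge(1-o(1))\frac{(\int_Jf^{1/3})^3}{12(yk_*)^2}.$$

Since $R$ is arbitrary, $E\ge(1-o(1))\varepsilon'k_*/(2y^2)$. With (10), this gives $y+1/(2y^2)\le\frac32+o(1)$, which forces $y\to1$. Then (10) yields

$$E\le(\tfrac12+o(1))\,\varepsilon'k_*=(1+o(1))\,\frac I3\Big(\frac{\varepsilon L}2\Big)^{2/3}.\qquad\square$$

### A.5 Proof of Proposition 5.1

Take an optimal structure for $\delta K/4$ samples. It exists by the argument of A.3 with the logarithmic term omitted, and it can be chosen to send every agent to a nearest centroid. With $K$ samples, its social error is at most $\mathrm{OPT}(\delta K/4)$.

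Merging coalitions $i\ne j$ cannot improve this optimum, so $N_i\|c_i-c_j\|^2\ge4/(\delta K)$. For $x\in C_i$ we have

$$\|x-c_j\|\ge\max\{\|x-c_i\|,\ \|c_i-c_j\|/2\}.$$

Hence

$$e_x(C_i)=\|x-c_i\|^2+\frac1{KN_i}\le(1+\delta)\|x-c_j\|^2\le(1+\delta)\,e_x(C_j).\qquad\square$$
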